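# CERTIFYING WITHOUT A COIN: DETERMINISTIC AUDITS UNDER BOUNDED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An audit that certifies an operating rate from $r$-wise independent binary outcomes can save many units by randomising. This saving has been measured against deterministic rules based on the total count. A deterministic rule can also inspect the arrangement of the outcomes, and might use it in place of a coin. We show that, at a fixed order $r\ge2$ and a small error level $\alpha$, the value of doing so depends on the parity of $r$. At even orders, with rates bounded away from zero and one and retention bounded away from zero, no Boolean function improves on the retention of an interval of counts by more than $O(N^{-1/2})$ plus a term smaller than every power of $\alpha$. For a fixed contract, only a bounded number of units can be saved. At odd orders, as $\alpha\to0$, the problem factors into an even-order audit and an audit under arbitrary dependence. We solve the latter for symmetric tolerance regions inside $(0,1/3]$ and retention targets strictly between $1-1/e$ and one minus the nominal rate. There, an asymptotically optimal rule abstains whenever the first unit fires, and it saves a constant fraction of the sample over every deterministic count rule.

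## 1 INTRODUCTION

An evaluator observes $N$ binary outcomes with a common rate and must either certify that the rate lies in $(L,U)$ or abstain. *Certify or Abstain* (Anonymous, 2027), cited below as CoA, studies this decision when the outcomes are only $r$-wise independent. It computes the optimal sample sizes of randomised rules for four contracts, and proves that they grow as $\alpha^{-1/k}$ at order $2k$. For practical use it recommends deterministic gates, which accept an interval of counts. These need 30 to 64% more units.

It is unclear whether that cost comes from determinism or from looking only at the count. CoA reduces general rules to count rules by averaging over permutations, which turns a deterministic rule into a randomised one. Its numerical search over deterministic rules covers functions of the count. Under independence, the arrangement of the outcomes is uniform given the count, so it supplies almost unlimited randomness. Under bounded independence, a null law can favour the accepted arrangements. How far it can do so is a question about all subsets of $\{0,1\}^N$.

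We answer this question at fixed order and small $\alpha$. The contributions are as follows.

- At even orders we prove a Neyman–Pearson type lower bound against all Boolean functions, uniformly in $N$ and in the width of the region. For a fixed contract, the gate is optimal up to $O(1)$ units (Section 3).
- At odd orders we reduce the leading constant of the deterministic sample size to a problem of order one. The bounds match for all but countably many retention targets (Section 4).
- We evaluate that constant for a family that includes the regions and retention target of the four main contracts of CoA. There the gate is not optimal (Section 4).
- For the primary contract of CoA at order three and $\alpha=0.01$, we give a deterministic rule with 11,655 units. The gate reported there uses 11,929 (Section 4).

## 2 DETERMINISTIC CERTIFICATION

### 2.1 THE CONTRACT

Fix $0<L<p_0<U<1$ and a retention target $\rho\in(0,1)$. Write $\mu_q$ for the product $\mathrm{Bern}(q)$ law, $\mathbb E_q$ for its expectation, and $T=\sum_iY_i$. A rule is a function $\psi:\{0,1\}^N\to[0,1]$ giving the probability of certifying. A deterministic rule is the indicator of a set $A$. Let $W_r(\psi,q)$ be the largest expectation of $\psi$ over $r$-wise independent laws with $\mathrm{Bern}(q)$ marginals. Order one permits arbitrary dependence.

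**Definition 1 (Validity, retention and the gate).** *A rule is valid at order $r$ if $W_r(\psi,q)\le\alpha$ for all $q\in[0,L]\cup[U,1]$. Its retention is $\mathbb E_{p_0}\psi$. The gate certifies when $T$ belongs to*
$$I_r=\{x: W_r(\{T\ge x\},L)\le\alpha,\ W_r(\{T\le x\},U)\le\alpha\}.$$

The gate is valid (CoA, Proposition 5). Let
$$N_r^\star\le N_r^{\rm det}\le N_r^{\rm gate}$$
be the least sample sizes at which retention $\rho$ is reached by a valid rule, by a valid deterministic rule, and by the gate. Limits as $\alpha\to0$ keep $r,L,p_0,U,\rho$ fixed. Throughout, $k=\lfloor r/2\rfloor\ge1$ and
$$v_q=\frac{q(1-q)}{(p_0-q)^2},\qquad \theta_L=\frac L{p_0},\qquad \theta_U=\frac{1-U}{1-p_0}.$$

### 2.2 THE POLYNOMIAL DUAL AND COUNT RULES

Linear programming duality gives
$$W_r(\psi,q)=\min\{\mathbb E_qf:\ \deg f\le r,\ f\ge\psi\text{ on }\{0,1\}^N\}\tag{1}$$
(Bazzi, 2009; Benjamini et al., 2012). We call such an $f$ a majorant. For count rules it can be taken to be a polynomial in $T$. This gives the following benchmark, for which we claim no novelty.

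**Proposition 1 (Count rules).** *As $\alpha\to0$,*
$$\alpha\,(N_r^{\rm gate})^k\to k!\max_{q\in\{L,U\}}v_q^k\,\theta_q^{\,r-2k},\qquad N_r^\star/N_r^{\rm gate}\to\rho^{1/k}.$$
*The first limit is unchanged if all deterministic count rules are allowed.*

## 3 EVEN ORDERS

**Theorem 1 (Near optimality among all Boolean functions).** *For $k\ge1$ and $\varepsilon>0$ there are $\alpha_0,c,C>0$ with the following property. Let $\varepsilon\le L<p_0<U\le1-\varepsilon$ and $\alpha\le\alpha_0$. Suppose $A\subseteq\{0,1\}^N$ has $W_{2k}(A,L)\le\alpha$, $W_{2k}(A,U)\le\alpha$ and $\mu_{p_0}(A)\ge\varepsilon$. Then*
$$\mu_{p_0}(A)\le\mu_{p_0}(T\in I_{2k})+\frac C{\sqrt N}+2\exp(-c\,\alpha^{-1/k}).$$
*The last term can be omitted if $A$ certifies only when $L\le T/N\le U$.*

The term $C/\sqrt N$ is the probability of a bounded number of central counts. The constants do not depend on the width of the region, so the theorem also covers a fixed small level with a shrinking region.

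**Corollary 1 (Sample size up to a constant).** *Let $\Phi$ be the standard normal distribution function, and let $n_\alpha$ solve $\Phi(e_L(n))+\Phi(e_U(n))-1=\rho$, where*
$$e_q(n)=\frac{|p_0-q|\sqrt n-(k!/\alpha)^{1/(2k)}\sqrt{q(1-q)}}{\sqrt{p_0(1-p_0)}}.$$
*As $\alpha\to0$, both $N_{2k}^{\rm det}$ and $N_{2k}^{\rm gate}$ equal $n_\alpha+O(1)$. In particular, $N_{2k}^{\rm det}/N_{2k}^\star\to\rho^{-1/k}$.*

The proof is a stability argument (Appendix B). Suppose the permutation average of a majorant is within a fraction $\eta$ of the best count polynomial. It then nearly has $k$ double zeros. Nonnegativity forces the asymmetric part of the majorant to nearly vanish there too. That part has degree at most $2k-1$ in the count, so its relative size is $O(\sqrt\eta)$. Along a random increasing path through the cube, its first-order effect on retention cancels. The remaining gain is of order $\eta$, while the loss from the inferior average is of order $\alpha^{-1/(2k)}\eta$ when this quantity is small.

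## 4 ODD ORDERS

At order $2k+1$ the asymmetric part can have degree $2k$ in the count, so it can share the $k$ double zeros. What survives is a nonnegative affine factor, which is a majorant of order one. Define
$$\Gamma(\rho)=\inf\Big\{\max_{q\in\{L,U\}}v_q^k\,W_1(B,q):\ m\ge1,\ B\subseteq\{0,1\}^m,\ \mu_{p_0}(B)\ge\rho\Big\}.$$
This function is nondecreasing, so its one-sided limits agree outside a countable set.

**Theorem 2 (Factorisation).** *As $\alpha\to0$,*
$$k!\,\Gamma(\rho-)\le\liminf\alpha\,(N_{2k+1}^{\rm det})^k\le\limsup\alpha\,(N_{2k+1}^{\rm det})^k\le k!\,\Gamma(\rho+).$$
*The upper bound is approached by rules that require a fixed number of initial units to lie in a set $B$, and the count of the other units to lie in an interval.*

**Corollary 2 (A veto for the first unit).** *(a) Suppose $p_0-L=U-p_0$, $U\le1/3$ and $1-1/e<\rho<1-p_0$. As $\alpha\to0$, the choice $B=\{y_1=0\}$ is optimal, and*
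$$\alpha\,(N_{2k+1}^{\rm det})^k\to k!\,(1-U)v_U^k,\qquad \frac{N_{2k+1}^{\rm det}}{N_{2k+1}^{\rm gate}}\to(1-p_0)^{1/k},\qquad \frac{N_{2k+1}^{\rm det}}{N_{2k+1}^\star}\to\Big(\frac{1-p_0}\rho\Big)^{1/k}.$$
*(b) For any region, if $1/p_0$ is an integer and $\rho>1-p_0$, then $N_{2k+1}^{\rm det}/N_{2k+1}^{\rm gate}\to1$.*

In (a), the limiting cost of determinism vanishes as $\rho$ rises to $1-p_0$. If $1/p_0$ is an integer, the whole cost returns just above that target. CoA shows that odd orders help count rules only through the range of the count. Deterministic rules can use an odd order in a second way, by spending it on a coin.

Table 1: Limits of $\alpha^{1/k}N$ for $(L,p_0,U,\rho)=(0.025,0.05,0.075,0.75)$, to one decimal place.

| Order | Randomised | Best deterministic | Gate |
|---|---|---|---|
| 2 | 83.3 | 111.0 | 111.0 |
| 3 | 81.1 | 102.7 | 108.1 |
| 4 | 135.9 | 157.0 | 157.0 |
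| 5 | 134.1 | 151.0 | 154.9 |

The veto already helps at the level used in CoA.

**Proposition 2 (Primary contract).** *Take the parameters of Table 1, $\alpha=0.01$ and $N=11{,}655$. The rule that certifies when $Y_1=0$ and $460\le\sum_{i\ge2}Y_i\le602$ is valid at order three and has retention above $0.75$.*

## 5 RELATED WORK

**Bounded independence.** CoA supplies the model and the gates. Benjamini et al. (2012) apply the classical moment problem to symmetric events, and our count majorants come from that approach. Their identity for the all-ones event, which reduces an odd order to the even order below it at the cost of one bit, is a precursor of Theorem 2. Peled et al. (2011) and Derksen et al. (2024) prove lower bounds for that event and for tails of the count. Those bounds concern specified symmetric events. Ours hold for every set with sufficient nominal probability.

**Analysis on slices.** We use Blekherman's decomposition and the coupling by increasing paths, both as presented by Filmus & Mossel (2019). We also use hypercontractivity on slices (Lee & Yau, 1998). O'Donnell & Zhao (2018) apply hypercontractivity to dual polynomials on the whole cube.

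**Removing randomisation.** Randomisation is unnecessary against finitely many nonatomic laws (Dvoretzky et al., 1951). Corollary 1 shows that under even-order independence a constant-factor advantage persists in arbitrarily large samples.

**The problem of order one.** For monotone $B$, this is closely related to storage allocation and fractional matchings (Leong et al., 2012; Alon et al., 2012), where the link to tails of independent sums is known. Corollary 2(a) uses the inequality conjectured by Feige (2006) and proved by Fu et al. (2026) and Nie & Wei (2026). Part (b) uses a partition argument familiar from the problem of Manickam & Singhi (1988).

## 6 LIMITATIONS AND CONCLUSION

The order is fixed throughout. We have not computed the constants in Theorem 1, so it does not establish minimality of any particular gate at $\alpha=0.01$. Proposition 2 is an upper bound only. The function $\Gamma$ is evaluated only under the hypotheses of Corollary 2, and Theorem 2 gives two different bounds at its jumps.

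At even orders and small levels, the extra units used by the gate are essentially the cost of determinism itself. At odd orders, some of that cost can come from treating the units symmetrically.

## A NONNEGATIVE POLYNOMIALS ON SLICES

Let $q\in[\varepsilon,1-\varepsilon]$ and put
$$\sigma^2=Nq(1-q),\qquad h=1/\sigma,\qquad z_t=(t-Nq)/\sigma,\qquad Z=z_T.$$
In Appendices A and B, the positive constants $c,C$ depend only on $k$ and $\varepsilon$ unless stated otherwise, and $N$ is large in terms of these. Slice $t$ is the set $\{T=t\}$. Let $Y^t$ indicate the first $t$ coordinates in a uniformly random ordering, so $Y^t$ is uniform on slice $t$.

### A.1 DECOMPOSITION

Let $\mathcal H_j$ be the span of the products $(y_{i_1}-y_{i_2})\cdots(y_{i_{2j-1}}-y_{i_{2j}})$ with distinct indices. Give it the Euclidean inner product of monomial coefficients. We use three known facts.

First, Blekherman's theorem (Filmus & Mossel, 2019, Section 6.1) writes any $f$ of degree at most $r\le N/2$ on the cube as
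$$f(y)=F(Z)+\sum_{j=1}^rG_j(Z)(y).\tag{2}$$
Here $F$ is a real polynomial of degree at most $r$, and $G_j$ is a polynomial of degree at most $r-j$ with coefficients in $\mathcal H_j$.

Second, for $H\in\mathcal H_j$, $H'\in\mathcal H_{j'}$ and $s\le t$,
$$\mathbb E[H(Y^s)H'(Y^t)]=\mathbf 1\{j=j'\}\frac{(s)_j(N-t)_j}{(N)_{2j}}\langle H,H'\rangle,\tag{3}$$
where $(s)_j$ is a falling factorial. Indeed, the $\mathcal H_j$ are pairwise nonisomorphic, absolutely irreducible Specht modules. By Schur's lemma it suffices to take $H=H'$ equal to one generating product. Then $\|H\|^2=2^j$, and $H(Y^s)H(Y^t)$ indicates that each pair has one member among the first $s$ coordinates and the other among the last $N-t$.

In particular, $F(z_t)=\mathbb Ef(Y^t)$, and for $1\le j\le r$,
$$\mathbb EH(Y^t)=0,\qquad \mathbb EH(Y^t)^2\le\|H\|^2,\qquad \mathbb E\{H(Y^t)-H(Y^s)\}^2\le C\frac{|t-s|}N\|H\|^2.\tag{4}$$

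Third, on a slice with $\varepsilon/2\le t/N\le1-\varepsilon/2$, polynomials of degree at most $r$ satisfy $\|f\|_4\le C\|f\|_2$. This is the hypercontractive consequence of Lee & Yau (1998). Hölder's inequality then gives $\|f\|_2\le C\|f\|_1$.

**Lemma 1.** *Let $f\ge0$ have degree at most $r$, with $\mathbb E_qf=\alpha$. Then $\|G_j(z_t)\|\le CF(z_t)$ whenever $\varepsilon/2\le t/N\le1-\varepsilon/2$. All coefficients of $F$ and of the $G_j$ have norm at most $C\alpha$.*

*Proof.* On these slices, (3) gives $\|G_j(z_t)\|\le C\|f\|_2\le C\|f\|_1=CF(z_t)$. For $0\le i\le r$, the event $Z\in[2i,2i+1]$ has probability at least $c$, by the Berry–Esseen theorem. Each of these intervals therefore contains a point $z_t$ with $F(z_t)\le C\alpha$. Apply Lagrange interpolation at these $r+1$ points. □

A majorant with mean below $\alpha$ can be given mean exactly $\alpha$ by adding a constant. We always do so.

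### A.2 KRAWTCHOUK POLYNOMIALS

The monic orthogonal polynomials of $\mathrm{Bin}(N,q)$ satisfy
$$K_{j+1}(t)=\{t-Nq-j(1-2q)\}K_j(t)-j(N-j+1)q(1-q)K_{j-1}(t).$$
Consequently,
$$\mathbb E_qK_k(T)^2=k!\,(N)_k\{q(1-q)\}^k,\qquad \mathbb E_q[TK_k(T)^2]=\{Nq+k(1-2q)\}\,\mathbb E_qK_k(T)^2.\tag{5}$$
Gershgorin's theorem, applied to the Jacobi matrix, places the zeros of $K_k$ within $O(\sqrt N)$ of $Nq$, uniformly over all $q\in(0,1)$.

Let $P_j(z)$ be the orthonormal versions in the variable $z$. By the recurrence, their coefficients are within $O(h)$ of those of the orthonormal Hermite polynomials. The leading coefficient of $P_k$ is $(1+O(h^2))/\sqrt{k!}$.

## B EVEN ORDERS

Let $r=2k$ and let $\alpha$ be small. Put $\Lambda=\sum_{j\le k}P_j^2$, and let $\xi$ be the largest solution of $\Lambda(\xi)=1/\alpha$. Then $\xi\asymp\alpha^{-1/(2k)}$. Define
$$Q(z)=\sqrt\alpha\sum_{j\le k}P_j(\xi)P_j(z),$$
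so that $\mathbb E_qQ(Z)^2=1$. Each $P_j$ is positive and nondecreasing on $[\xi,\infty)$. Hence $\alpha Q^2\ge1$ there, and
$$W_{2k}(\{Z\ge\xi\},q)\le\alpha.\tag{6}$$
As $N,\xi\to\infty$, $Q$ tends to the orthonormal Hermite polynomial of degree $k$. It therefore has $k$ real zeros in $[-C,C]$, separated by at least $c$.

For $f\ge0$ of degree at most $2k$ with $\mathbb E_qf=\alpha$, use (2) and set
$$\Delta=1-F(\xi),\qquad \eta=|\Delta|+h^2.$$
Lemma 1 gives $\eta\le C$.

### B.1 STABILITY

**Lemma 2.** *We have $F\le(1+Ch^2)\alpha\Lambda$ on $\mathbb R$, and hence $\Delta\ge-Ch^2$. Every coefficient of every $G_j$ has norm at most $C\alpha\sqrt\eta$.*

*Proof.* The polynomial $F$ is nonnegative at $z_0,\dots,z_N$. Linear interpolation between neighbours and Lemma 1 give
$$F(z)\ge-C\alpha h^2(1+z^2)^k\quad\text{on }[z_0,z_N].$$
The reversed polynomial $w^{2k}F(1/w)$ is nonnegative at both ends of $[1/z_0,1/z_N]$, an interval of length $h$. It is therefore at least $-C\alpha h^2$ on that interval, which extends the displayed bound to all of $\mathbb R$. Thus
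$$F(z)+C\alpha h^2(1+z^2)^k=\alpha|R(z)|^2$$
for a complex polynomial $R$ of degree at most $k$, with $\mathbb E_q|R(Z)|^2\le1+Ch^2$. Expanding $R$ in the $P_j$ and applying Cauchy–Schwarz proves the first claim.

The inner product of $R$ with $Q$ is $\sqrt\alpha R(\xi)$, whose squared modulus is at least $1-\Delta$. The component of $R$ orthogonal to $Q$ therefore has squared norm at most $\Delta+Ch^2\le C\eta$. On any fixed bounded interval, it follows that
$$F(z)\le C\alpha\{Q(z)^2+\eta\}.$$

Let $d=h\lceil c_1\sqrt\eta/h\rceil$ for a small constant $c_1$. Since $h\le\sqrt\eta$, we have $d\asymp\sqrt\eta$. For each zero of $Q$, select the nearest point $z_t$ and the point $z_t+d$. If $c_1$ and $h$ are small, different pairs are separated by a constant. At all $2k$ points, Lemma 1 gives $\|G_j\|\le CF\le C\alpha\eta$. The Lagrange basis for these points has coefficients at most $C/d$. Since $\deg G_j\le2k-1$, interpolation proves the second claim. □

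### B.2 THE GAIN FROM ASYMMETRY

Suppose $W_{2k}(A,q)\le\alpha$. Put $\pi_t=\mathbb P(Y^t\in A)$ and $u_t=\xi-z_t$. For $\omega\ge1$ and $a>0$, define
$$S_1=h\sum_{a<u_t\le\xi}\pi_t,\qquad S_2=h\sum_{|u_t|\le a}(1+\omega u_t)\big(\pi_t-\mathbf 1\{u_t\le0\}\big).$$
Constants written $C'$ may also depend on $\omega$ and $a$.

**Lemma 3.** *Assume $\xi h\le C$. There is $a_0=a_0(k,\varepsilon,\omega)>0$ such that, for $a\le a_0$ and $N,\xi\ge C'$,*
$$S_1\le C/\xi,\qquad S_2+\omega S_1\le C'h.$$

*Proof.* Take a majorant $f$ of $A$ with mean $\alpha$, and put $D=\xi\eta$. Lemma 2 gives $\xi\Delta\ge D-Ch$. Lemma 1 gives $|F'|\le C_1/\xi$ on $[0,\xi+1]$. Hence
$$\xi\{1-F(\xi-u)\}\ge D-C_1|u|-Ch\qquad(-1\le u\le\xi).\tag{7}$$
Set $a_0=\min\{1/6,\,1/(2\omega),\,1/(4C_1)\}$. The weights $1+\omega u_t$ in $S_2$ then lie in $[1/2,3/2]$.

*The tail.* The polynomial $s\mapsto\alpha\Lambda(s\xi)$ equals one at $s=1$, and its nonleading coefficients are $O(1/\xi)$. It is therefore at most $1-(1-s)/2$ on $[0,1]$. By Lemma 2, the left side of (7) is at least $u/2-Ch$ for $0\le u\le\xi$. A convex combination of the two bounds gives
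$$\xi\{1-F(\xi-u)\}\ge c(u+D)-Ch\qquad(0\le u\le\xi).$$
Lemma 2 also gives
$$\xi^2\|G_j(z)\|^2\le C\eta\qquad(|z|\le\xi+1).\tag{8}$$
Since $f\ge1$ on $A$, Chebyshev's inequality and (4) yield $\pi_t\le C\eta/(u_t+D)^2$ for $a<u_t\le\xi$. Summing,
$$S_1\le\frac{C\eta}{a+D}\le C\min\{1/\xi,\ \eta/a\}.\tag{9}$$

*The case $D\ge1$.* For $|u_t|\le a$, the right side of (7) is at least $D/2$. Thus $\pi_t\le C\eta/D^2\le C/\xi$, and $S_2+\omega S_1\le C\omega/\xi-a/4<0$.

*The case $D<1$.* Here $|\Delta|\le1/\xi$. The polynomial $zF'(z)-2kF(z)$ has degree below $2k$, so
$$\beta:=\xi F'(\xi)=2kF(\xi)+O(1/\xi)\in[1,4k].$$
Since $\xi|F''|\le C/\xi$ on $[\xi-1,\xi+1]$, Taylor's theorem gives
$$\xi\{1-F(\xi-u)\}\ge D-Ch+\beta u-u^2\qquad(|u|\le1).\tag{10}$$

Choose $t_0$ with $|u_{t_0}|\le h$, and define
$$X(z)=\xi\sum_jG_j(z)(Y^{t_0}),\qquad M=\sup_{|z-\xi|\le1}|X'(z)|,\qquad V_t=\xi\{f(Y^t)-F(z_t)\}-X(z_t).$$
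Lemma 2, (4) and (8) give, for $|u_t|\le a$,
$$\mathbb EX(\xi)=0,\qquad \mathbb EX(\xi)^2+\mathbb EM^2\le C\eta,\qquad \mathbb EV_t^2\le C\eta\frac{|t-t_0|}N\le C\eta h(|u_t|+h).$$
Call $t$ exceptional if $V_t>\eta+u_t^2$. By Markov's inequality and $h\le\sqrt\eta$,
$$h\sum_{|u_t|\le a}\mathbb P(t\text{ is exceptional})\le C\eta h\cdot h\sum_t(\eta+u_t^2)^{-3/2}\le Ch.\tag{11}$$

Suppose $Y^t\in A$, $t$ is not exceptional, and $u=u_t\in[-a,a]$. The left side of (10) is then at most $X(\xi)+M|u|+\eta+u^2$. Also $M|u|\le u^2+\min(M,M^2)$. For any $\gamma\in(0,1]$, we obtain
$$\beta u-3u^2\le s:=X(\xi)+\min(M,M^2)+\eta+Ch-\gamma D.$$
The random variable $s$ does not depend on $t$, and
$$\mathbb Es\le-\gamma D+C(\eta+h),\qquad \mathbb Es^2\le C(\gamma^2D^2+\eta+h).\tag{12}$$
If $u>s/\beta$, then $0<\beta u-s\le3u^2\le|u|/2$, so $|u|\le2|s|$. In all cases, therefore,
$$u\le s':=s/\beta+12s^2.$$

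Let $\tau$ be the point of $[-a,a]$ nearest to $s'$. Then $|\tau|\le13|s|$ and $\tau\le s'+s^2/a$. For the second inequality, note that $s'<-a$ implies $|s|\ge|s'|>a$. For each ordering of the coordinates, comparison with an integral gives
$$h\sum_{|u_t|\le a}(1+\omega u_t)\big(\mathbf 1\{u_t\le s'\}-\mathbf 1\{u_t\le0\}\big)\le\tau+\frac{\omega\tau^2}2+Ch\le\frac s\beta+C's^2+Ch.$$
Take expectations and use (9), (11) and (12). This gives
$$S_2+\omega S_1\le-\frac{\gamma D}{4k}+C'\gamma^2D^2+C'(\eta+h).$$
Choose $\gamma$ so that $C'\gamma\le1/(8k)$. Since $D=\xi\eta<1$, the right side is at most $-\gamma\xi\eta/(8k)+C'(\eta+h)$. This is at most $C'h$ for large $\xi$. □

### B.3 PROOF OF THEOREM 1

We work at $q=L$. The corresponding statements at $U$ follow by complementing all bits.

*Size of the parameters.* Since $A$ is nonempty, $\alpha\ge\mu_L(A)\ge\varepsilon^N$. Taking $\alpha_0$ small therefore makes both $N$ and $\xi$ as large as needed. Lemma 1 gives
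$$\varepsilon\le\mathbb E_{p_0}F(Z)\le C\alpha\{1+\sqrt N(p_0-L)\}^{2k}.$$
Hence
$$\sqrt N(p_0-L)\ge c\,\alpha^{-1/(2k)},\tag{13}$$
and in particular $\xi h\le C$. Hoeffding's inequality now gives
$$\mu_{p_0}(T\notin[NL,NU])\le2\exp(-c\,\alpha^{-1/k}).$$

Put $A^\circ=A\cap\{NL\le T\le NU\}$, $x_L=NL+\sigma_L\xi_L$ and $x_U=NU-\sigma_U\xi_U$. By (6), the gate contains every integer in $[x_L,x_U]$. It remains to prove
$$\mu_{p_0}(A^\circ)\le\mu_{p_0}(x_L\le T\le x_U)+C/\sqrt N.\tag{14}$$

*Binomial weights.* Let $b$ be the $\mathrm{Bin}(N,p_0)$ mass function, so $b\le Ch$. Put $t_*=Np_0+\sqrt{N/\varepsilon}$. The ratio $b(t-1)/b(t)$ is at most one for $t\le Np_0$, and at most $1+Ch$ for $t\le t_*$. Thus, for some $\omega=\omega(\varepsilon)$,
$$b(s)/b(t)\le\min\{\omega,\ 1+\omega h(t-s)\}\qquad(0\le s\le t\le t_*).\tag{15}$$

*Separating the endpoints.* Let $J=(x_L+a\sigma_L,\ x_U-a\sigma_U)$. The first bound of Lemma 3, applied at both boundaries, gives
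$$\varepsilon/2\le\mu_{p_0}(A^\circ)\le\mu_{p_0}(T\in J)+C(a+h+1/\xi).$$
Fix $a\le a_0$ small, and then take $\alpha_0$ small. Then $\mu_{p_0}(T\in J)\ge\varepsilon/4$. In particular, $J$ is nonempty, and Chebyshev's inequality gives $x_L+a\sigma_L\le t_*$.

*Comparison.* Let $t_0=\lceil x_L\rceil$. By (15), the ratio $b(t)/b(t_0)$ is

- at most $\omega$ when $u_t>a$;
- at most $1+\omega u_t+\omega h$ when $0<u_t\le a$;
- at least $1+\omega u_t$ when $-a\le u_t\le0$.

The quantity $\pi_t-\mathbf 1\{u_t\le0\}$ is nonnegative in the first two ranges and nonpositive in the third. Lemma 3 therefore gives
$$\sum_{-a\le u_t\le\xi}b(t)\big(\pi_t-\mathbf 1\{u_t\le0\}\big)\le b(t_0)\Big\{\frac{S_2+\omega S_1}h+\omega(a+h)\Big\}\le\frac C{\sqrt N}.$$
Add the same inequality at $U$, and use $\pi_t\le1$ on $J$. This proves (14). □

### B.4 PROOF OF COROLLARY 1

Constants may now depend on the contract. The function $\Psi(n)=\Phi(e_L(n))+\Phi(e_U(n))-1$ is increasing. At $n_\alpha$ we have $\rho\le\Phi(\min_qe_q)\le(1+\rho)/2$. Hence $n_\alpha\asymp\alpha^{-1/k}$, and
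$$\Psi'(n)\ge c/\sqrt{n_\alpha}\qquad\text{for }|n-n_\alpha|\le\sqrt{n_\alpha}.$$

Let $N\asymp\alpha^{-1/k}$, so that $\xi\asymp\sqrt N$. The coefficient of $z^{2k-1}$ in $\Lambda$ is $O(h)$. Thus $\Lambda(\xi)=\xi^{2k}\{1+O(1/N)\}/k!$, and $\xi=(k!/\alpha)^{1/(2k)}+O(N^{-1/2})$. The Berry–Esseen theorem gives
$$\mu_{p_0}(x_L\le T\le x_U)=\max\{\Psi(N),0\}+O(N^{-1/2}).$$
It follows that $N_{2k}^{\rm gate}\le n_\alpha+C$. By this bound and (13), $N=N_{2k}^{\rm det}$ is of order $\alpha^{-1/k}$. Then (14) gives $\Psi(N)\ge\rho-O(N^{-1/2})$, so $N\ge n_\alpha-C$. The final limit follows from Proposition 1, proved below. □

## C ODD ORDERS

The contract is fixed in this appendix. As in Appendix B.3, a valid rule with retention $\rho$ must have $N\to\infty$ when $\alpha\to0$. This includes randomised rules, since $\alpha\ge\mathbb E_L\psi\ge\rho\min(L,1-L)^N$.

### C.1 LINEARISATION

**Lemma 4.** *Let $q\in\{L,U\}$, $N\to\infty$ and $\alpha N^k\to k!\,\lambda<\infty$. Let $f\ge0$ have degree at most $2k+1$, with $\mathbb E_qf=\alpha$. There are bounded numbers $c_0,c_1$ and vectors $w\in\mathbb R^N$ of bounded Euclidean norm such that $c_0\le\lambda v_q^{-k}+o(1)$ and, under $\mu_x$ for each fixed $x\in(0,1)$,*
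$$f(Y)=\Big(\frac{x-q}{p_0-q}\Big)^{2k}\Big\{c_0+c_1(x-q)+\sum_iw_i(Y_i-x)\Big\}+o_P(1).\tag{16}$$
*If $f$ is symmetric then $w=0$. If $\deg f\le2k$ then $c_1=0$.*

*Proof.* Write $F=\sum_iF_iz^i$. Lemma 1 gives $F_i=O(\alpha)$. Since $F(z_0),F(z_N)\ge0$ and $-z_0\asymp z_N\asymp\sqrt N$, we also have $F_{2k+1}=O(\alpha/\sqrt N)$. Put
$$\zeta=N(p_0-q)/\sigma,\qquad c_0=F_{2k}\zeta^{2k},\qquad c_1=F_{2k+1}\zeta^{2k}N/\sigma.$$
Let $\sum_iw_iy_i$ be $\zeta^{2k}$ times the coefficient of $z^{2k}$ in $G_1$. Since $\zeta^2=N/v_q$, the quantities $c_0,c_1,\|w\|$ are bounded. Moreover, $\sum_iw_i=0$.

Every other term of (2) has degree at most $2k-1$ in $Z$, and is $O_P(N^{-1/2})$ by Lemma 1 and (4). The convergence $T/N\to x$ now proves (16).

Any subsequential limit of $F/\alpha$ has degree at most $2k$, is nonnegative on $\mathbb R$, and has standard Gaussian mean one. Write it as $|R|^2$ and expand $R$ in Hermite polynomials. Its coefficient of $z^{2k}$ is then at most $1/k!$. This gives the bound on $c_0$. □

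### C.2 PROOF OF PROPOSITION 1

*Upper bounds.* Let $E_N=\{|T-Np_0|\le N^{2/3}\}$, whose retention tends to one. Use the majorant $K_k(T)^2/\min_{E_N}K_k^2$. By (5) and the location of the zeros,
$$W_{2k}(E_N,q)\le(1+o(1))\,k!\,v_q^kN^{-k},\tag{17}$$
uniformly over null rates. At $q=0$ and $q=1$ the left side is zero.

At $L$, this majorant is at least one on the whole half-line starting at the least count in $E_N$. At order $2k+1$, multiply it by $T/(Np_0-N^{2/3})$. By (5), this multiplies its mean by $\theta_L+o(1)$. The situation at $U$ is symmetric. Hence the gate contains $E_N$ once $\alpha N^k$ exceeds the claimed limit by a fixed factor. For a randomised rule, fix $\rho'\in(\rho,1)$ and use $\rho'$ times the indicator of the gate at level $\alpha/\rho'$. Then let $\rho'\downarrow\rho$.

*Lower bounds.* Averaging over permutations preserves validity and retention, so count rules suffice for $N_r^\star$. Apply Lemma 4 to a symmetric majorant, along a subsequence on which $c_0$ and $c_1$ converge. Under $\mu_x$, the braces in (16) tend to an affine function $g(x)$. It is nonnegative on $[0,1]$, satisfies $g(q)\le\lambda v_q^{-k}$, and is constant if $r$ is even. Every nonnegative affine function on $[0,1]$ satisfies
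$$g(q)\ge\theta_q\,g(p_0)\qquad(q\in\{L,U\}).\tag{18}$$
Finally, $g(p_0)\ge\rho$ because the rule is at most $\min(1,f)$. For a deterministic rule, $g(p_0)\ge1$ because $\mu_{p_0}(f\ge1)\ge\rho>0$. □

### C.3 PROOF OF THEOREM 2

*Upper bound.* Fix $B$ with $\mu_{p_0}(B)>\rho$. The rule $B\times E_n$ reaches the retention target for large $n$. Multiplying majorants and using (17) gives
$$W_{2k+1}(B\times E_n,q)\le(1+o(1))\,k!\,n^{-k}v_q^kW_1(B,q).$$
It remains to show that $v_q^kW_1(B,q)$ is largest over the null at $L$ or $U$.

Let $\ell$ be a nonnegative affine function on the cube, and let $q\le L$. The map $x\mapsto\mathbb E_x\ell$ is affine and nonnegative at one, so
$$\frac{\mathbb E_q\ell}{1-q}\le\frac{\mathbb E_L\ell}{1-L}.$$
Both $v_q$ and $(1-q)v_q$ increase on $(0,p_0)$, because $(1-q)/(p_0-q)$ does. Therefore $v_q^kW_1(B,q)\le v_L^kW_1(B,L)$. The case $q\ge U$ is symmetric. Taking the infimum over $B$ gives $k!\,\Gamma(\rho+)$.

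*Lower bound.* Take optimal deterministic rules along a sequence on which $\alpha N^k$ tends to its lower limit $k!\,\lambda$. Apply Lemma 4 at $q=L$ and $q=U$, obtaining $c_0^q,c_1^q,w^q$. Relabel the units so that $(w_i^L)^2+(w_i^U)^2$ is nonincreasing. Then $|w_i^q|\le C/\sqrt i$. Pass to a subsequence on which $c_0^q$, $c_1^q$, $\|w^q\|$ and every $w_i^q$ converge. Bars denote the limiting coefficients. On an infinite Bernoulli sequence, put
$$\Xi_q(x)=\bar c_0^q+\bar c_1^q(x-q)+\sum_{i\ge1}\bar w_i^q(Y_i-x).$$

Split the sum in (16) at an index that grows slowly enough for its initial part to converge in $L^2$. Apply Lindeberg's theorem to the rest. The braces converge in law to $\Xi_q(x)$ plus an independent centred Gaussian of variance
$$x(1-x)\big(\lim\|w^q\|^2-\|\bar w^q\|^2\big).$$
For $x\ne q$, this limit is nonnegative because $f\ge0$. The Gaussian variance must therefore vanish. Thus $w^q\to\bar w^q$ in $\ell^2$, and $\Xi_q(x)\ge0$ almost surely under $\mu_x$.

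Conditioning on the first $m$ bits, and then using continuity in $x$, gives
$$\bar c_0^q+\bar c_1^q(x-q)+\sum_{i\le m}\bar w_i^q(y_i-x)\ge0\qquad\text{for all }y\in\{0,1\}^m,\ x\in[0,1].\tag{19}$$
Under $\mu_{p_0}$, the two majorants converge jointly in probability to $\Xi_L(p_0)$ and $\Xi_U(p_0)$. Both are at least one on the accepted set, so
$$\mathbb P\{\Xi_L(p_0)\ge1,\ \Xi_U(p_0)\ge1\}\ge\rho.$$

Replace $x$ in (19) by the mean of $n$ further bits. This gives a nonnegative affine function $\ell_q$ on $\{0,1\}^{m+n}$ with $\mathbb E_q\ell_q=\bar c_0^q\le\lambda v_q^{-k}$. As $n\to\infty$ and then $m\to\infty$, it tends to $\Xi_q(p_0)$ in $L^2(\mu_{p_0})$. Fix $\gamma\in(0,\rho)$. For suitable $m$ and $n$, the set
$$B=\{\ell_L\ge1-\gamma,\ \ell_U\ge1-\gamma\}$$
has retention at least $\rho-\gamma$. By (1), it satisfies $v_q^kW_1(B,q)\le\lambda/(1-\gamma)$ at both boundaries. Hence $\Gamma(\rho-\gamma)\le\lambda/(1-\gamma)$. Let $\gamma\to0$. □

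### C.4 PROOF OF COROLLARY 2

We use Feige's inequality in the following form (Fu et al., 2026, Theorem 1.1 with $\delta=1$). If $S$ is a finite sum of independent nonnegative variables, each with mean at most one, then $\mathbb P(S<\mathbb ES+1)\ge1/e$.

(a) The set $B=\{y_1=0\}$ has retention $1-p_0$, and $W_1(B,q)=1-q$. The function $q^k(1-q)^{k+1}$ increases on $[0,1/3]$. As the region is symmetric, $\Gamma(\rho)\le(1-U)v_U^k$.

Conversely, suppose some $B$ has $W_1(B,U)<1-U$. Write an optimal affine majorant as
$$\ell(y)=c+\sum_ia_iy_i+\sum_ib_i(1-y_i),$$
where $c=\min\ell\ge0$ and $a_i,b_i\ge0$. Put $d=1-c-\sum_ib_i$. The inequality $\mathbb E_U\ell<1-U$ implies $U\sum_ia_i<(1-U)d$, so $d>0$. On $B$ we have $\sum_ia_iy_i\ge d$.

Under $\mu_{p_0}$, the variables $\min(a_i/d,1)Y_i/p_0$ are independent with means at most one. Their sum $S$ has $\mathbb ES<1/U-1$. On $B$ we have $S\ge1/p_0>\mathbb ES+1$. Feige's inequality gives $\mu_{p_0}(B)\le1-1/e$.

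Thus $\Gamma=(1-U)v_U^k$ throughout $(1-1/e,1-p_0)$, and Theorem 2 gives the first limit. The ratios follow from Proposition 1, since $v_U>v_L$ and $\theta_U>\theta_L$.

(b) Suppose $W_1(B,q)<\theta_q$ at one boundary. By (18), $B$ has an affine majorant with $\mathbb E_{p_0}\ell<1$. Colour the coordinates independently and uniformly with $1/p_0$ colours. The indicator vector of each colour has law $\mu_{p_0}$. The average of $\ell$ over these vectors is always $\mathbb E_{p_0}\ell<1$, so at least one of them lies outside $B$. Hence $\mu_{p_0}(B)\le1-p_0$.

It follows that $\Gamma(\rho-)\ge\max_qv_q^k\theta_q$ for $\rho>1-p_0$. Theorem 2, Proposition 1 and $N^{\rm det}_{2k+1}\le N^{\rm gate}_{2k+1}$ finish the proof. □

## D THE PRIMARY CONTRACT

**Proof of Proposition 2.** Put $n=11{,}654$ and $T'=\sum_{i\ge2}Y_i$. The rule never certifies at rate zero or one. At any other null rate $q$, the last $n$ outcomes are pairwise independent $\mathrm{Bern}(q)$ variables given $Y_1=0$.

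For $q\ge U$, Cantelli's inequality bounds the error by
$$(1-q)\frac{nq(1-q)}{nq(1-q)+(nq-602)^2}\le0.925\cdot\frac{808.49625}{808.49625+272.05^2}<0.009996,$$
because the left side decreases in $q$. For $q\le L$, it bounds the error by
$$\frac{nq(1-q)}{nq(1-q)+(460-nq)^2}\le\frac{284.06625}{284.06625+168.65^2}<0.0099.$$

For retention, Zubkov & Serov (2013) prove that, for integers $j$ with $np\le j<n$,
$$\mathbb P(\mathrm{Bin}(n,p)\le j)\ge\Phi\big(\sqrt{2n\,\mathrm{KL}(j/n\,\|\,p)}\big),$$
where $\mathrm{KL}$ is the Bernoulli relative entropy. Also $\mathrm{KL}(x\|p)\ge(x-p)^2/\{2x(1-x)\}$ for $p\le x\le1/2$. Since $np_0=582.7$ and $602(1-602/n)<571$,
$$\mu_{p_0}(T'\le602)\ge\Phi\big(19.3/\sqrt{571}\big)>\Phi(0.807)>0.7901.$$
The Chernoff bound gives
$$\mu_{p_0}(T'\le459)\le\exp\{-123.7^2/(2\cdot582.7)\}<10^{-5}.$$
The retention therefore exceeds $0.95\times0.79=0.7505$. □
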